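# The Fourth Root of log K: Minimax Rates for Proper Adversarial Contrastive Learning with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning (ACL) with the hinge loss admits generalization bounds of order $\sqrt{(D+\log K)/n}$, where $n$ is the sample size, $K$ the number of negatives and $D$ the dimension of the attack. We study how far this rate can be improved by proper learners, which must return a representation from the given class. For $d$ linear features with bounded Frobenius norm, we prove the excess risk bound
$$n^{-1/2}+\min\big\{(D+\log K)^{1/4}n^{-1/2},\ \sqrt{d/n},\ 1/d\big\}$$
up to factors of $\log n$. For large $d$, we construct distributions on which every proper learner has excess risk $\Omega(\min\{\sqrt{d/n},1/d\})$. In this construction $D$ and $\log K$ have order $d^2$, and the attack is absent or small. Thus the exponent $1/4$ is optimal, and the worst-case rate is not monotone in the number of features: it peaks at $n^{-1/3}$ when $d\approx n^{1/3}$. The fourth-root upper bound extends to deep networks with convex, norm-bounded weight sets. Our lower bounds use i.i.d. negatives but do not impose a latent-class model.

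## 1 Introduction

Contrastive learning trains a representation to place an anchor closer to a positive sample than to $K$ negative samples. ACL asks for this to hold even after the anchor is perturbed. Since $K$ is often large, its statistical cost matters.

Ghanooni et al. proved uniform generalization bounds for ACL by covering the feature class on a dataset enlarged with all negatives and a net of perturbations. For linear and deep features, their bounds have order $\sqrt{(D+\log K)/n}$, up to norm bounds and further logarithms. They suggest algorithm-dependent bounds as a next step. We show that the choice of algorithm changes the exponent, and we find the best exponent.

Our contributions concern the hinge loss, and the rates below omit logarithms of the sample size and network size.

- **A lower bound for all proper learners.** With $d$ Frobenius-bounded linear features, excess risk $\Omega(\min\{\sqrt{d/n},1/d\})$ is unavoidable once $d$ is large, $\log K\ge16d^2$ and $D\ge4d^2$. This holds for every attack of Euclidean radius at most $c/d$, including no attack.
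- **Matching upper bounds.** Proper learners attain each of the rates $(D+\log K)^{1/4}/\sqrt n$, $\sqrt{d/n}$ and $n^{-1/2}+1/d$. For fixed $d$, the dependence on $K$ therefore disappears. In contrast, every empirical risk minimizer (ERM) can be forced to pay $\sqrt{\log K}$.
- **Deep features.** For convex, norm-bounded weight sets, a proper learner replaces the factor $\sqrt{D+\log K}$ by $(D+\log K)^{1/4}$. It can also attain $n^{-1/3}$ for all $K$ and $D$.

These are statistical results, and our learners need not be computationally efficient.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives a general upper bound. Section 5 treats linear and nonlinear features and states the lower bounds. The proofs are in Section 6 and the appendix, and Section 7 concludes.

## 2 Related work

**Contrastive Learning.** Arora et al. (2019) introduced the statistical framework. Lei et al. (2023) and Hieu et al. (2025) obtained uniform bounds with logarithmic dependence on $K$. Li et al. (2026) and Whiteley (2026) study many negatives under InfoNCE-type losses, which average over the negatives. The hinge loss instead selects the hardest negative.

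**Adversarial Robustness.** Mustafa et al. (2022) derived uniform bounds by covering the perturbation set. Xiao et al. (2024) give supervised bounds with logarithmic dimension dependence under entrywise $\ell_1$ weight constraints. For robust classification, Montasser et al. (2019) showed that improper learning can be necessary, and Hanneke & Shaeiri (2026) obtain optimal VC rates with voting predictors. Montasser et al. (2021) build sample compression schemes by running an online learner on its own adversarial examples. We use this idea in our upper bounds.

**Stochastic Convex Optimization.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that ERM can fail on learnable convex problems. Proposition 5.1 adapts an example of the former, and Theorem 5.2 uses Feldman's device of penalizing a random subset of a code. On a convex problem, a learner escapes such penalties by averaging. Our construction uses the feature dimension to block that escape. Carmon et al. (2024) exploit the small variance of a nonnegative quantity with small mean. We apply this observation at every scale of a chaining argument.

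**Adversarial Contrastive Learning.** Zou & Liu (2023), Wen et al. (2024) and Ghanooni et al. prove uniform bounds. The last is the closest work, and we adopt its loss and norm constraints.

## 3 Problem Formulation

### 3.1 Adversarial Contrastive Representation Learning

A tuple $z=(x,x^+,x_1^-,\dots,x_K^-)$ of points in $\mathbb R^D$ is drawn from $\mathcal D_{\rm sim}\otimes\mathcal D_{\rm neg}^K$. The distributions $\mathcal D_{\rm sim}$ and $\mathcal D_{\rm neg}$ are arbitrary. In particular, they need not arise from common latent classes, a structure that the proofs of Ghanooni et al. do not use either.

The attacker adds to the anchor a vector from a known compact subset $\mathcal B\ni0$ of the Euclidean unit ball. The loss and risk of $f:\mathbb R^D\to\mathbb R^d$ are
$$\ell_f(z)=\max\Big\{0,\ 1+\max_{\delta\in\mathcal B,\,k\in[K]}\langle f(x+\delta),f(x_k^-)-f(x^+)\rangle\Big\},\qquad \mathcal L(f)=\mathbb E\,\ell_f(z).$$
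We normalize all clean and perturbed inputs to have Euclidean norm at most one, and write
$$\kappa=\log(2K)+\dim\operatorname{span}\mathcal B.$$
Thus $\kappa=\log(2K)+D$ for an $\ell_\infty$-attack, and $\kappa=\log(2K)$ without an attack.

### 3.2 Proper Learning

A *proper learner* for $\mathcal F$ maps $n$ i.i.d. tuples, possibly at random, to some $\tilde f\in\mathcal F$. Its *excess risk* is $\mathbb E\mathcal L(\tilde f)-\inf_{\mathcal F}\mathcal L$. All our classes are continuously parameterized by compact sets, so minimizers exist. Ties are broken by fixed rules. Unmarked vector norms are Euclidean, and $c,C$ denote positive absolute constants.

## 4 Excess Risk Bounds

Our general bound combines two measures of complexity.

**Definition 4.1 (Covering number).** $\mathcal N_\infty(\gamma,m)$ is the least integer such that, on any $m$ tuples, the class $\{\ell_f:f\in\mathcal F\}$ has a $\gamma$-cover of that size in the supremum norm.

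**Definition 4.2 (One-sided compression).** Suppose all losses lie in an interval of length $B$. The class $\mathcal F$ is *$(Q,\nu)$-compressible* if, for each $\epsilon\in(0,B]$, there is a decoder with the following properties.

1. It maps sequences of at most $Q^2/\epsilon^2$ pairs, each a tuple and a symbol from $[\nu]$, to members of $\mathcal F$.
2. For every sample $S$ and every $f\in\mathcal F$, some sequence using tuples of $S$ decodes to an $f'$ with $\ell_{f'}\le\ell_f+\epsilon$ on all of $S$.

One-sided compression can be independent of $K$ and $\mathcal B$, because the decoder can find its own hardest negative and worst perturbation in any tuple. The learner in the next theorem computes an ERM and returns its compressed version.

**Theorem 4.1.** Let $\mathcal F$ be $(Q,\nu)$-compressible with $Q\ge B$, and let $\lambda=\log(3n\nu)$. Some proper learner has excess risk at most $C(Q^2B\lambda/n)^{1/3}$.

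Suppose also that, for some $\Gamma\ge\lambda$,
$$\log\mathcal N_\infty(\gamma,2n)\le Q^2\Gamma/\gamma^2\qquad\text{for all }\gamma\ge Q/\sqrt n.\tag{1}$$
Then some proper learner has excess risk at most $CQ(\Gamma\lambda)^{1/4}\log(2n)/\sqrt n$.

**Remark.** Dudley's integral applied to (1) gives $\Gamma^{1/2}$. The improvement comes from optimality of the ERM. Its compressed version is at most $\epsilon$ worse on each tuple and is no better on average. The two losses are therefore $2\epsilon$-close in empirical $L^1$, which reduces the variance in chaining.

## 5 Applications

### 5.1 Linear Features

Consider the maps $x\mapsto Ux$ with $U$ in
$$\mathcal U_d=\{U\in\mathbb R^{d\times D}:\|U\|_F\le1\}.$$
Their losses lie in $[0,3]$.

**Lemma 5.1.** $\mathcal U_d$ is $(16,4d+1)$-compressible and satisfies (1) with $\Gamma=C\kappa\lambda$.

A different learner removes $\kappa$ altogether.

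**Lemma 5.2.** Some proper learner for $\mathcal U_d$ has excess risk at most $C\log(2n)\sqrt{d\log(4dn)/n}$.

Together with a convex relaxation, these lemmas give our upper bound.

**Theorem 5.1.** For all $n,K,d,D$ and $\mathcal B$, some proper learner for $\mathcal U_d$ has, on every distribution, excess risk at most
$$C\log^{3/2}(2n)\left(\frac1{\sqrt n}+\min\left\{\frac{\kappa^{1/4}}{\sqrt n},\ \sqrt{\frac dn},\ \frac1d\right\}\right).$$

The next theorem is our main result. To include the $\ell_1$ constraint on features used by Ghanooni et al., let
$$\mathcal U_d^1=\{U\in\mathcal U_d:\|Ux\|_1\le\|x\|\text{ for all }x\}.$$

**Theorem 5.2.** There are absolute constants $c,d_0>0$ such that the following holds. Suppose
$$d\ge d_0,\qquad D\ge4d^2,\qquad\log K\ge16d^2,\qquad\max_{\delta\in\mathcal B}\|\delta\|\le c/d.$$
Let $\mathcal U$ be compact with $\mathcal U_d^1\subseteq\mathcal U\subseteq\mathcal U_d$. For every $n$ and every proper learner for $\mathcal U$, some distribution gives excess risk at least
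$$c\min\{\sqrt{d/n},\ 1/d\}.$$

Let $\mathfrak M(n,K,d,D,\mathcal B)$ be the minimax excess risk of proper learners for $\mathcal U_d$. We write $\approx$ for equality up to absolute constants and a factor $\log^{3/2}(2n)$.

**Corollary 5.1.** For all $n,d,K\ge1$,
$$\sup_{K,D,\mathcal B}\mathfrak M\approx\frac1{\sqrt n}+\min\left\{\sqrt{\frac dn},\frac1d\right\},\qquad\sup_{d,D}\mathfrak M\big|_{\mathcal B=\{0\}}\approx\min\left\{\frac{(\log 2K)^{1/4}}{\sqrt n},\ n^{-1/3}\right\}.$$
The second formula also holds with a supremum over all attacks, provided $D\le1+\log K$.

**Remark.** The first rate is $n^{-1/2}$ both for bounded $d$ and for $d\ge\sqrt n$. Between these ranges it rises to $n^{-1/3}$, although the norm constraint stays the same.

ERM does not attain these rates.

**Proposition 5.1.** Let $\mathcal B=\{0\}$ and $K\ge\max\{8,\log_2(10n)\}$. For some $D$ and some distribution, every ERM over $\mathcal U_d$, for every $d$, has excess risk at least $c\min\{1,\sqrt{\log K/n}\}$.

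### 5.2 Nonlinear Features

Let $f_V(x)=\sigma_L(V_L\cdots\sigma_1(V_1x))$, where the activations act coordinatewise, are 1-Lipschitz and vanish at zero. Let $\bar w$ be the total number of neurons.

The weights range over a compact convex set $\mathbb V$. On this set, we assume the following bounds, with $a_l\ge s_l>0$.

- For $l<L$, the spectral norm of $V_l$ is at most $s_l$ and the sum of its row norms is at most $a_l$.
- The rows of $V_L$ have norm at most $s_L$, and $\|V_L\|_F\le a_L$.
- $\|f_V(x)\|_1\le R$ on all clean and perturbed inputs.

The weight norms are those of Lemma 7.3 in Ghanooni et al. Put
$$\Pi=\prod_ls_l,\qquad\bar a=4L\Pi\Big(\sum_la_l^2/s_l^2\Big)^{1/2},\qquad Q=4R\bar a.$$

**Lemma 5.3.** This class is $(Q,9\bar w)$-compressible with $B=4R\Pi\le Q$, and satisfies (1) with $\Gamma=C\kappa\lambda$.

Substituting into Theorem 4.1 gives the following.

**Corollary 5.2.** With $\lambda=\log(27n\bar w)$, some proper learner has excess risk at most
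$$CQ\min\big\{\kappa^{1/4}\lambda^{3/2}n^{-1/2},\ (\lambda/n)^{1/3}\big\}.$$

**Remark.** The norm factor $Q$ is the one in Corollary 5.2 of Ghanooni et al. The class $\mathcal U_d^1$ is the case $L=1$ with identity activation and $R=a_1=s_1=1$. By Theorem 5.2, neither exponent, $1/4$ or $1/3$, can be improved at this level of generality.

## 6 Proofs

### 6.1 Proofs of the Upper Bounds in Section 5.1

Given $U$ and $z$, let $(\delta,k)$ attain the inner maximum in $\ell_U(z)$. Define the *witnesses* $a=x+\delta$ and $b=(x_k^--x^+)/2$. If $\ell_U(z)=0$, set $a=b=0$ instead. Let $Y=2U(ab^T+ba^T)$. Then $\|a\|,\|b\|\le1$ and $\|Y\|_F\le4$.

For any $U^*\in\mathcal U_d$, with $\Delta=U-U^*$,
$$\ell_U(z)-\ell_{U^*}(z)\le g:=2\langle Ua,Ub\rangle-2\langle U^*a,U^*b\rangle=\langle Y,\Delta\rangle-2\langle\Delta a,\Delta b\rangle.\tag{2}$$
Also $|g|\le2\|\Delta a\|+2\|\Delta b\|$.

We repeatedly use a *perceptron step of size $\theta$*. If $\|Z\|_F\le1$ and $\langle Z,\Delta\rangle>\theta$, then projecting $U-\theta Z$ onto the Frobenius unit ball decreases $\|\Delta\|_F^2$ by at least $\theta^2$.

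**Proof of Lemma 5.1.** The loss depends only on $U^TU$. We may therefore assume that the matrix to be compressed has orthogonal rows of decreasing norm. Keep its first $r=\min\{d,\lceil4/\epsilon\rceil\}\le7/\epsilon$ rows, set the others to zero, and call the result $U^*$. This changes $U^TU$ by at most $\epsilon/4$ in spectral norm, and hence each loss by at most $\epsilon/2$.

Start from $U=0$, and use only the first $r$ rows. Suppose some sample tuple has $\ell_U(z)>\ell_{U^*}(z)+\epsilon/2$. By (2), either $\langle Y,\Delta\rangle>\epsilon/4$, or $\max\{\|\Delta a\|,\|\Delta b\|\}^2>\epsilon/8$. In the second case, some coordinate of $\Delta a$ or $\Delta b$ exceeds $\sqrt{\epsilon/(8r)}\ge\epsilon/8$ in absolute value.

So one of the matrices $Y/4$, $\pm e_ia^T$, $\pm e_ib^T$ permits a perceptron step of size $\epsilon/16$. The decoder recovers this step from $z$ and one of $4d+1$ symbols. The process stops within $256/\epsilon^2$ steps, which proves compressibility.

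For (1), replace $\mathcal B$ by an $n^{-1/2}$-net of size at most $(3\sqrt n)^{\dim\operatorname{span}\mathcal B}$. Each loss changes by at most $2/\sqrt n\le\gamma/8$. The losses on $2n$ tuples are then determined by at most $m=2nK(3\sqrt n)^{\dim\operatorname{span}\mathcal B}$ linear functionals of $M=U^TU$, each of norm at most two. Since $\|M\|_F\le1$, at most $16/\gamma^2$ perceptron steps in $M$ approximate all of them within $\gamma/2$. This gives a cover of size $(2m+1)^{16/\gamma^2}$. ∎

**Proof of Lemma 5.2.** Changing constants, we may use two independent samples of size $n$. The first generates candidates and the second selects among them.

*Candidates.* Fix $\eta\le1$ with $n\eta^4\ge16d$, and put $\rho=1/(n\eta^2)$. For each word $\omega\in(\{\varnothing\}\cup[4d])^n$, start from $U_1=0$ and pass through the first sample. In round $t$, compute the witnesses and $Y_t$ from $(U_t,z_t)$.

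- If $\omega_t=\varnothing$, subtract $\rho Y_t$.
- Otherwise subtract $\eta/\sqrt d$ times the matrix $\pm e_ia^T$ or $\pm e_ib^T$ named by $\omega_t$. We call this round a *hint*.

In both cases, project onto $\mathcal U_d$. The candidate $U(\eta,\omega)$ is the iterate at an independent uniform time in $[n]$. Let $T(\omega)$ count the hints. Indexing candidates by their correction rounds follows Ben-David et al. (2009).

*One candidate is good.* Let $U^*$ minimize the risk, and let $\Delta_t=U_t-U^*$. Define $\omega^*$ round by round. If $\max\{\|\Delta_ta\|,\|\Delta_tb\|\}>\eta$, choose a hint that is a valid perceptron step of size $\eta/\sqrt d$. Otherwise choose $\varnothing$. With this word, $U_t$ is independent of $z_t$.

Write $T=T(\omega^*)$. Telescoping $\|\Delta_t\|_F^2$ gives
$$\frac{T\eta^2}d+2\rho\sum_{t:\,\omega_t^*=\varnothing}\langle Y_t,\Delta_t\rangle\le1+16\rho^2n\le2.$$
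Let $g_t=3$ in hint rounds, and let $g_t$ be the quantity in (2) otherwise. In the latter rounds, $|g_t|\le4\eta$ and $g_t\le\langle Y_t,\Delta_t\rangle+2\eta^2$. Since $n\eta^4/(4d)\ge3$, we obtain
$$\sum_tg_t+\frac{n\eta^4}{4d}T\le3n\eta^2.\tag{3}$$

The difference $\xi_t=\ell_{U_t}(z_t)-\ell_{U^*}(z_t)$ satisfies $0\le g_t-\xi_t\le7$. Optimality of $U^*$ gives $\mathbb E\xi_t\ge0$. Hence (3) implies
$$\mathbb ET\le12d/\eta^2\le n\eta^2,\qquad\mathbb E\sum_t\xi_t\le3n\eta^2,\qquad\mathbb E\sum_t(g_t-\xi_t)\le3n\eta^2.$$
Moreover, $\xi_t^2\le2g_t^2+14(g_t-\xi_t)$. Therefore $U=U(\eta,\omega^*)$ satisfies, for a fresh tuple $z$,
$$\mathbb E\mathcal L(U)-\mathcal L(U^*)\le3\eta^2,\qquad\mathbb E\big(\ell_U(z)-\ell_{U^*}(z)\big)^2\le C\eta^2.\tag{4}$$

*Selection.* We use a chained empirical variance penalty, in the spirit of Audibert & Bousquet (2007). Let $\lambda=\log(4dn)$ and $\eta_j=2^{-j}$. Let $J$ be the largest integer with $n\eta_J^4\ge16d\lambda$. The claim is trivial if $J<1$.

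For words $\omega^1,\dots,\omega^J$, put $\phi_j=\ell_{U(\eta_j,\omega^j)}$, $\phi_0=0$, $T(\omega^0)=0$ and
$$t_j=\lambda\big(T(\omega^j)+T(\omega^{j-1})\big)+\log(2e^2Jn).$$
Let $P$ denote the average over the second sample. Choose the words that minimize
$$P\phi_J+\sum_{j=1}^J\left(4\sqrt{\frac{t_jP(\phi_j-\phi_{j-1})^2}n}+\frac{12t_j}n\right),\tag{5}$$
and return $U(\eta_J,\omega^J)$.

We have $\sum_\omega e^{-\lambda T(\omega)}=(1+1/n)^n\le e$. Apply Lemma A.1 and a union bound. With probability at least $1-1/n$, expression (5) bounds the average of $\phi_J$ on an independent sample, simultaneously for all choices of words. Thus the expected risk is at most $3/n$ plus the expected minimum of (5).

Now evaluate (5) at the words $\omega^*$ for the scales $\eta_j$. For these words, $\mathbb Et_j\le Cd\lambda/\eta_j^2$, and (4) gives $\mathbb EP(\phi_j-\phi_{j-1})^2\le C\eta_j^2$. By Cauchy–Schwarz, the excess risk is at most
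$$3\eta_J^2+CJ\sqrt{d\lambda/n}+\frac{Cd\lambda}{n\eta_J^2}+\frac3n\le C\log(2n)\sqrt{d\lambda/n}.\qquad∎$$

**Proof of Theorem 5.1.** As a function of $M=U^TU$, the loss is convex and 2-Lipschitz in spectral norm, hence also in Frobenius norm. Averaged projected stochastic subgradient descent on $\{M\succeq0:\operatorname{tr}M\le1\}$ has excess risk $O(n^{-1/2})$ (see Shalev-Shwartz et al., 2010).

Keeping the top $d$ eigenvalues changes $M$ by at most $1/d$ in spectral norm. Factoring the result gives a proper learner with excess risk $C(n^{-1/2}+1/d)$. This suffices when $d>\sqrt n$. For $d\le\sqrt n$, the other two terms follow from Theorem 4.1 and Lemmas 5.1 and 5.2. ∎

### 6.2 Proofs of the Lower Bounds in Section 5.1

**Proof of Theorem 5.2.** One family of negatives will force a vector $v$, of dimension of order $d^2$, to copy the off-diagonal part of a Gram matrix. That matrix has size about $2d$ and rank at most $d$, so $v$ cannot be small. Further negatives then force $v$ to choose among $e^{cd^2}$ codewords, one of which is slightly better than the others.

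We work with $\|U\|_F^2\le3$ and inputs of norm at most two. Dividing $U$ by $\sqrt3$, and inputs and perturbations by four, restores the normalization. We keep the names $\mathcal U$ and $\mathcal B$ for the rescaled sets.

The *score* of a negative $y$ is $\max_{\delta\in\mathcal B}\langle U(x+\delta),U(y-x^+)\rangle$. Its *clean score* is the value at $\delta=0$, which lies in $[-24,24]$. The hinge therefore never truncates, and the normalized risk is $1+G(U)/48$, where $G(U)$ is the expected largest score.

Set
$$m=d-1,\qquad N=2m,\qquad r=\varepsilon/N,\qquad p=\varepsilon r.$$
Here $\varepsilon$ is a small absolute constant, and $d_0$ is chosen sufficiently large afterwards. By the choice of $c$, the rescaled attack has radius at most $p/24$. Every score then exceeds its clean score by an amount in $[0,p/2]$.

*Step 1: a code.* Use orthonormal coordinates $e_0$, $e_i$ for $i\in[N]$, and $e_{ij}$ for distinct $i,j\in[N]$. Identify a zero-diagonal matrix $s$ with $\sum s_{ij}e_{ij}$. Let $\mathbb S$ be the unit sphere of these matrices.

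We use concentration on $SO(m)$ (Meckes, 2019, Chapter 5). For $m\ge3$, a function that is 1-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-cmt^2}$.

It follows that at least half of $SO(m)$ has all entries in $[-1/2,1/2]$. Also, for fixed $W'$, the set $\{W:\langle W,W'\rangle>m/2\}$ has measure at most $e^{-cm^2/4}$. Greedy selection therefore gives a set $\mathcal C\subset\mathbb S$ of matrices
$$s=\frac1{\sqrt N}\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad W\in SO(m),\quad|W_{ij}|\le\tfrac12,$$
with pairwise inner products at most $1/2$ and $e^{c_1N^2}\le|\mathcal C|\le3^{N^2}$. Here $c_1>0$ is absolute, and the upper bound is the volume bound.

Let $\mathcal W$ be a $0.1$-net of $\{s\in\mathbb S:\max_{s'\in\mathcal C}\langle s,s'\rangle\le0.98\}$, contained in that set, with $|\mathcal W|\le21^{N^2}$.

*Step 2: the distributions.* Draw $(\sigma,i)$ uniformly from $\{\pm1\}\times[N]$, and set
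$$x=e_0+\sigma e_i,\qquad x^+=re_0+\sigma e_i.$$
The negative distribution has four parts.

- **Tests.** Let $b$ range over a $1/2$-net of the unit sphere of $\mathbb R^N$, of size at most $5^N$. Spread mass $1/2$ uniformly over the points
$$y_{\sigma,i,b}=\sigma e_i+\frac16\Big(\sigma\sum_jb_je_j-\frac{b_i}Ne_0-\frac1{\sqrt N}\sum_{j\ne i}b_je_{ij}\Big).$$
- **Walls.** For $s\in\mathcal W$, give $y_s=s-\theta_se_0$ mass $1/K$, where $\theta_s=0.98$.
- **Codewords.** For $s\in\mathcal C$, give $y_s=s-\theta_se_0$ mass $p_s/K$, where $\theta_s=0.9$. The numbers $p_s\in[0,100r]$ will be chosen later.
- **Zero.** Give the origin the remaining mass.

Since $K\ge e^{4N^2}$, the origin has mass at least $1/4$. A tuple contains every test except with probability at most $2N5^Ne^{-K/(4N5^N)}\le e^{-N}$.

Let $F(U)$ be the average, over $(\sigma,i)$, of the largest clean score among all tests. Then
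$$G(U)\ge F(U)-48e^{-N}.\tag{6}$$

*Step 3: every codeword can be represented.* Fix $s\in\mathcal C$, with associated matrix $W$. Let $U_s$ have first row $(e_0+s)^T$. Its other $m$ rows equal $N^{-1/2}(I_m\ \ W)$ on $e_1,\dots,e_N$ and vanish elsewhere. Then $\|U_s\|_F^2=3$. Cauchy–Schwarz gives $\|U_sy\|_1\le\sqrt3\|y\|$ for all $y$, so $U_s\in\mathcal U$.

Put $H=I+\sqrt Ns$. For the anchor indexed by $(\sigma,i)$,
$$N\langle U_sx,U_sy_{\sigma',i',b}\rangle=\sigma\sigma'H_{ii'}+\tfrac16\big(\sigma\sigma'(Hb)_i-(Hb)_{i'}\big).$$
This equals one when $(\sigma',i')=(\sigma,i)$. Otherwise it is at most $1/2+2\sqrt2/6<1$, because the rows of $H$ have norm $\sqrt2$. Since $\langle U_sx,U_sx^+\rangle=r+1/N$, we get $F(U_s)=-r$.

For walls and codewords, $\langle U_sx,U_sy_{s'}\rangle=\langle s,s'\rangle-\theta_{s'}$. This is $0.1$ when $s'=s$ and is nonpositive otherwise. Therefore
$$G(U_s)\le-r+0.1p_s+p/2.\tag{7}$$

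*Step 4: the rank constraint forces $v$ onto a sphere.* For arbitrary $U\in\mathcal U$, let $u=Ue_0$. Let $X$ have columns $Ue_i$, and let $V$ have columns $Ue_{ij}$. Define
$$\alpha=\|u\|^2,\qquad v_{ij}=\langle u,Ue_{ij}\rangle,\quad v_{ii}=0,\qquad E=NX^TX-\alpha I-\sqrt Nv.$$
Take the clean score of $y_{\sigma,i,b}$ at the anchor $(\sigma,i)$, and average over $\sigma$. The result is $(Eb)_i/(6N)-r\alpha$. Choosing the best $b$ in the net for each row $E_i$ gives
$$F(U)\ge\frac1{12N^2}\sum_i\|E_i\|-r\alpha\ge-3r.\tag{8}$$

Call $U$ *regular* if $F(U)\le-r+2p$. For such $U$, (8) gives $\alpha\ge1-2\varepsilon$ and $N^{-1}\sum_i\|E_i\|\le36\varepsilon$. Below, $o(1)$ denotes quantities that tend to zero as $\varepsilon\to0$ and $N\to\infty$, uniformly over regular $U$.

The set $\mathcal I=\{i:\|E_i\|\le\sqrt\varepsilon\}$ has at least $(1-36\sqrt\varepsilon)N$ elements. Let $A=NX_{\mathcal I}^TX_{\mathcal I}$. Because $v$ has zero diagonal,
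$$\operatorname{tr}A\ge N(\alpha-o(1)),\qquad\|A\|_F\le\sqrt N\Big(\sqrt{\alpha^2+\|v\|_F^2}+\sqrt\varepsilon\Big).$$
The rank of $A$ is at most $d=N/2+1$, so $(\operatorname{tr}A)^2\le d\|A\|_F^2$. Consequently,
$$\|v\|_F^2\ge\alpha^2-o(1).$$
Since $\|v\|_F^2\le\alpha\|V\|_F^2$, both $\|V\|_F^2$ and $\|X_{\mathcal I}\|_F^2$ are at least $\alpha-o(1)$. The norm constraint gives
$$\alpha+\|V\|_F^2+\|X_{\mathcal I}\|_F^2+\|X_{\mathcal I^c}\|_F^2\le3.$$
Hence $\alpha=1+o(1)$, $\|v\|_F=1+o(1)$ and $\|X_{\mathcal I^c}\|_F=o(1)$. Also $\|X_{\mathcal I}\|_{\rm op}^2\le\|A\|_F/N=o(1)$, so $\|X\|_{\rm op}=o(1)$.

Thus $U$ maps every anchor to $u+o(1)$, and maps every positive and every test to $o(1)$. Put $\hat v=v/\|v\|_F$. Choose $\varepsilon$ and $d_0$ so that, for every regular $U$ and every anchor–positive pair, the following holds:

> (∗) Scores and clean scores are within $0.001$ of zero for the tests and the origin. For $y_s$, they are within $0.001$ of $\langle\hat v,s\rangle-\theta_s$.

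*Step 5: low risk identifies a codeword.* For $s\in\mathcal C$, define the compact set
$$\mathcal R_s=\{U\in\mathcal U:U\text{ is regular and }\langle\hat v,s\rangle\ge0.98\}.$$
It contains $U_s$. If $U\in\mathcal R_s$ and $s'$ is another codeword, then
$$\langle\hat v,s'\rangle\le\|s+s'\|_F-0.98<0.76.$$
So the sets $\mathcal R_s$ are disjoint. By (∗), the scores on $\mathcal R_s$ have three properties:

- $y_s$ scores at least $0.079$.
- Every other negative scores at most $0.021$.
- Every other codeword scores below the origin.

Suppose $U$ is regular, and some negative of mass $q/K$ always scores at least $0.001+w$, where $q,w\in[0,1]$. This negative appears with probability at least $q/2$. Repeating the argument for (6), and using (∗) and (8), gives
$$G(U)\ge-3r+wq/2-49e^{-N}.\tag{9}$$

Set $G_*=-r+p$. For every choice of the $p_s$, we claim that
$$G(U)\ge G_*\qquad\text{for all }U\notin\bigcup_s\mathcal R_s.\tag{10}$$
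For nonregular $U$, this follows from (6). For regular $U$ outside all the $\mathcal R_s$, some $s\in\mathcal W$ has $\langle\hat v,s\rangle\ge0.995$. Then (9) applies with $q=1$ and $w=0.013$.

*Step 6: making the codewords equally good.* For $\mathbf p=(p_s)\in[p,100r]^{\mathcal C}$, define the continuous functions
$$\varphi_s(\mathbf p)=\min_{U\in\mathcal R_s}G(U)-G_*.$$
By (7), $\varphi_s<0$ on the face $p_s=p$. By (9) with $q=100r$ and $w=0.078$, we have $\varphi_s>0$ on the face $p_s=100r$. The Poincaré–Miranda theorem states that continuous functions on a box with these signs on opposite faces have a common zero. Fix such a zero $\mathbf p$, and call the resulting tuple distribution $\mathcal D_0$.

*Step 7: hiding a better codeword.* Let $0<h\le p$. Obtain $\mathcal D_s$ from $\mathcal D_0$ by moving mass $h/K$ of the negative distribution from $y_s$ to the origin. Write $G_s$ for the corresponding function $G$.

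On $\mathcal R_{s'}$ with $s'\ne s$, this replacement can only increase scores. Together with (10), this gives $G_s\ge G_*$ outside $\mathcal R_s$.

On $\mathcal R_s$, the replacement can only decrease scores. If a tuple contained $y_s$ and all its copies are replaced, the largest score falls by at least $0.058$. This event has probability
$$\Big(1-\frac{p_s-h}K\Big)^K-\Big(1-\frac{p_s}K\Big)^K\ge h(1-p_s)\ge h/2.$$
Thus $\min G_s\le G_*-h/40$. Every output outside $\mathcal R_s$ has risk at least $h/1920$ above the optimum under $\mathcal D_s$.

Bounding Kullback–Leibler divergence by $\chi^2$-divergence for each negative gives
$$\mathrm{KL}(\mathcal D_s^n\|\mathcal D_0^n)\le nK\frac{h^2}{K^2}\Big(\frac Kp+4\Big)\le\frac{2nh^2}p.$$
Choose $h=\min\{p,\sqrt{c_1pN^2/(8n)}\}$, and draw $s$ uniformly from $\mathcal C$. By Fano's inequality, any learner outputs a member of $\mathcal R_s$ with probability at most
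$$\frac{c_1N^2/4+\log2}{c_1N^2}\le\frac12.$$
For some $s$, its excess risk is therefore at least $h/3840$. Since $p=\varepsilon^2/N$, this is at least $c\min\{1/d,\sqrt{d/n}\}$. ∎

**Proof of Corollary 5.1.** The upper bounds follow from Theorem 5.1 and the inequality $\min\{\sqrt{d/n},1/d\}\le n^{-1/3}$.

For a lower bound of $c/\sqrt n$, take $D=1$, no attack, $x=1/2$ and zero negatives. Let $x^+=\pm1/2$ with probabilities $(1\pm\theta)/2$. The risk is $1-\theta\|U\|_F^2/4$. Le Cam's two-point method with $\theta=\pm1/(4\sqrt n)$ gives the bound for every $d$ and $K$.

Combining this with Theorem 5.2 proves the first formula. For the second, let $d=\lfloor\min\{\sqrt{\log K}/4,n^{1/3}\}\rfloor$. If $d\ge d_0$, apply Theorem 5.2 with $D=4d^2\le\log K$. Otherwise the two-point bound suffices. ∎

**Proof of Proposition 5.1.** Let $T=\max\{T_0,n/\log(K/4)\}$ for a large absolute constant $T_0$. Put $m=\lceil Te^{n/T}\rceil\le TK/2$ and $\xi=1/(10nm)$. Take $x=e_0$ and $x^+=\xi\sum_{j=1}^me_j$. A negative equals each of $e_1,\dots,e_m$ with probability $1/(TK)$, and is zero otherwise.

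The vector $w$ with $w_j=\langle Ue_0,Ue_j\rangle$ ranges over the ball of radius $1/2$. The loss is $1+\max_k\langle w,x_k^-\rangle-\xi\sum_jw_j$.

Let $\mathcal J$ be the set of $j\in[m]$ for which $e_j$ never appears as a negative. Its mean size $m(1-1/(TK))^{nK}$ lies in $[T/2,2T]$. By negative correlation, its variance is at most its mean. So, with probability at least $1/2$, we have $T/4\le|\mathcal J|\le3T$ and every training tuple contains a zero negative.

On this event, the empirical risk minus one is at least
$$\frac1n\max_{j\notin\mathcal J}(w_j)_+-\xi\sum_jw_j\ \ge\ -\xi\sum_{j\in\mathcal J}w_j\ \ge\ -\frac{\xi\sqrt{|\mathcal J|}}2.$$
The final value is attained only at $w=\mathbf 1_{\mathcal J}/(2\sqrt{|\mathcal J|})$, so every ERM produces this vector. Its risk exceeds that of $U=0$ by at least $(1-e^{-1/4}-0.1)/(2\sqrt{3T})$. ∎

### 6.3 Proofs of Results in Section 5.2

**Proof of Lemma 5.3.** Fix target weights $V$ and $\eta>0$. We describe a decoder that maintains weights $V'\in\mathbb V$. It receives a correction whenever we present an input with $\|f_{V'}(x)-f_V(x)\|_\infty>\eta$. We will show that at most $\bar a^2/\eta^2$ symbols are sent in total.

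Let $q_l$ be the input to layer $l$ under $V'$, divided by $\prod_{i<l}s_i$. Then $\|q_l\|\le1$. Induction over the layers gives
$$\|f_{V'}(x)-f_V(x)\|_\infty\le\Pi\Big(\sum_{l<L}\frac{\|(V_l'-V_l)q_l\|}{s_l}+\frac{\|(V_L'-V_L)q_L\|_\infty}{s_L}\Big).$$
At a correction, some numerator therefore exceeds $\eta_l=\eta s_l/(L\Pi)$.

For $l<L$, put $\theta_l=\eta_l^2/(8a_l)$ and $m_{li}=\lfloor\|V_{l,i}\|/\theta_l\rfloor$, where $V_{l,i}$ is row $i$. First send these integers by listing each row $m_{li}$ times. This uses at most $8a_l^2/\eta_l^2$ symbols in layer $l$. The decoder then requires $\|V'_{l,i}\|\le\theta_l$ whenever $m_{li}=0$. Such rows contribute at most $4\theta_la_l=\eta_l^2/2$ to $\|(V_l'-V_l)q_l\|^2$.

Define $\rho_{li}=2\theta_l\sqrt{m_{li}}$ for $l<L$, and $\rho_{Li}=\eta_L$. For $l<L$, we have $\sum_i\rho_{li}^2\le\eta_l^2/2$. Hence every correction has a row and a sign with
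$$\pm\langle V_{l,i}-V'_{l,i},q_l\rangle>\rho_{li}>0.$$
Send this row and sign. The decoder adds the constraint $\pm\langle W_{l,i}-V'_{l,i},q_l\rangle\ge\rho_{li}$ on candidate weights $W$. It always uses a minimizer of
$$\Phi(W)=\sum_{l,i:\,\rho_{li}>0}\|W_{l,i}\|^2/\rho_{li}^2$$
over the members of $\mathbb V$ that satisfy all current constraints.

The feasible sets are nested and convex, and they contain $V$. Successive minimizers therefore satisfy
$$\Phi(V'')\ge\Phi(V')+\Phi(V''-V')\ge\Phi(V')+1.$$
Also $\Phi(V)\le\sum_{l<L,i}m_{li}+a_L^2/\eta_L^2$. The total number of symbols is thus at most $16\sum_la_l^2/\eta_l^2=\bar a^2/\eta^2$, from an alphabet of size $3\bar w$.

For compression, set $\eta=\epsilon/(4R)$. Suppose $\ell_{f_{V'}}(z)>\ell_{f_V}(z)+\epsilon$, and let $(\delta,k)$ be the maximizer for $V'$. By Hölder's inequality, one of $x+\delta$, $x^+$, $x_k^-$ has feature error greater than $\eta$. The decoder can compute these three inputs from $z$. Naming one of them increases the alphabet size to $9\bar w$.

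For (1), set $\eta=\gamma/(12R)\ge\Pi/\sqrt n$. Let $\mathcal T$ contain all positives and negatives of the $2n$ tuples, together with all anchors shifted by an $n^{-1/2}$-net of $\mathcal B$. Correcting on $\mathcal T$ gives an $\eta$-cover of the features of size at most $(3\bar w|\mathcal T|+1)^{\bar a^2/\eta^2}$.

The networks are $\Pi$-Lipschitz from $\ell_2$ to $\ell_\infty$. So this cover has error at most $3\eta$ on all perturbed anchors, and loss error at most $12R\eta=\gamma$. Finally, $\bar a^2/\eta^2=9Q^2/\gamma^2$ and $\log(3\bar w|\mathcal T|+1)\le C\kappa\lambda$. ∎

## 7 Conclusion

For the hinge loss and Frobenius-bounded linear features, the worst-case cost of $K$ negatives is at least $\sqrt{\log K}$ for ERM. For the best proper learner it is $(\log K)^{1/4}$, up to factors of $\log n$, until the rate reaches $n^{-1/3}$. The remaining cost comes from the rank constraint and is largest at intermediate feature dimensions. Our lower bounds do not settle the latent-class model, or the dependence on the attack dimension when $K$ is small.

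## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

N. Ghanooni, W. Mustafa, Y. Lei, A. W. Lin, and M. Kloft. Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *Transactions on Machine Learning Research*.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

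N. M. Hieu, A. Ledent, Y. Lei, and C. Y. Ku. Generalization analysis for deep contrastive representation learning. *AAAI*, 2025.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.

Y. Li, X. Wei, T. Yang, and Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

O. Montasser, S. Hanneke, and N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

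W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. *IJCAI*, 2024.

N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 2023.

## A Appendix

### A.1 A Deviation Inequality

Draw $n$ pairs of independent tuples, and call the collection $Z$. Independent fair coins assign one member of each pair to the training sample and the other to a test sample. Write $P$ and $P'$ for the two sample averages.

**Lemma A.1.** Condition on $Z$, and fix $\phi:Z\to[-\gamma,\gamma]$ and $t>0$. With probability at least $1-2e^{-t}$,
$$(P'-P)\phi\le4\sqrt{tP\phi^2/n}+4\gamma t/n.$$

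**Proof.** The quantity $V=(P+P')\phi^2$ does not depend on the coins. By Hoeffding's inequality, each of the bounds
$$(P'-P)\phi\le2\sqrt{tV/n},\qquad(P'-P)\phi^2\le2\gamma\sqrt{tV/n}$$
fails with probability at most $e^{-t}$. The second gives $V\le2P\phi^2+V/2+2\gamma^2t/n$, so $V\le4P\phi^2+4\gamma^2t/n$. Substitute this into the first. ∎

### A.2 Proof of Theorem 4.1

Let $\epsilon_j=B2^{-j}$ and $H_j=Q^2\lambda/\epsilon_j^2$. For the two claims, respectively, set
$$\alpha=(Q^2B\lambda/n)^{1/3},\qquad\gamma_j=B,$$
and
$$\alpha=Q(\Gamma\lambda)^{1/4}/\sqrt n,\qquad\gamma_j=\min\{B,\epsilon_j\sqrt{\Gamma/\lambda}\}.$$
We may assume $\alpha\le B/2$. Choose $J\ge1$ with $\alpha\le\epsilon_J<2\alpha$. Then $J\le C\log(2n)$.

For each $j\le J$, fix a $\gamma_j$-cover of the loss class on $Z$ with at most $e^{H_j}$ elements. A single constant suffices when $\gamma_j=B$, and (1) applies otherwise.

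Let $\hat f$ be an ERM, and let $f_j$ be its compression at accuracy $\epsilon_j$. The learner returns $f_J$. Write $g=\ell_{f_J}$. Given $Z$, each $f_j$ belongs to a fixed set of size at most $(2n\nu+1)^{Q^2/\epsilon_j^2}\le e^{H_j}$.

On the training sample, $\ell_{f_j}-\ell_{\hat f}$ is at most $\epsilon_j$ and has nonnegative mean. Therefore $P|\ell_{f_j}-\ell_{\hat f}|\le2\epsilon_j$, and $P|\ell_{f_j}-g|\le4\epsilon_j$.

Choose a member $u_j$ of the $j$th cover within $\gamma_j$ of $g$. Define $\phi_j$ by clipping $\ell_{f_j}$ pointwise to $[u_j-\gamma_j,u_j+\gamma_j]$. This interval contains $g$, so
$$|\phi_j-g|\le\min\{2\gamma_j,|\ell_{f_j}-g|\}\quad\text{on }Z,\qquad\phi_J=g.$$
Let $\phi_0$ be the midpoint of the loss range. The increments $\psi_j=\phi_j-\phi_{j-1}$ satisfy
$$|\psi_j|\le6\gamma_j,\qquad P|\psi_j|\le12\epsilon_j,\qquad P\psi_j^2\le72\epsilon_j\gamma_j.$$
Given $Z$, there are at most $e^{2H_j+2H_{j-1}}\le e^{3H_j}$ possibilities for $\psi_j$.

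Apply Lemma A.1 to all of them with $t=4H_j$. Since $H_j\ge4^j\lambda$, the total failure probability is at most $\sum_{j\ge1}2e^{-H_j}\le1/n$. We also have $\mathbb EP'g=\mathbb E\mathcal L(f_J)$ and $\mathbb EPg\le\inf_{\mathcal F}\mathcal L+\epsilon_J$. The excess risk is therefore at most
$$\epsilon_J+\frac Bn+C\sum_{j=1}^J\left(\sqrt{\frac{\epsilon_j\gamma_jH_j}n}+\frac{\gamma_jH_j}n\right).$$

For the first choice of parameters, $\gamma_jH_j/n=\alpha^3/\epsilon_j^2$. Both sums are geometric, and the total is $O(\alpha)$. For the second choice, $\gamma_jH_j/n\le\alpha^2/\epsilon_j$, and the total is $O(J\alpha)$. This proves both claims. ∎
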